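# The optimal complexity of probabilistic feasible descent for bound constrained problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct search based on probabilistic feasible descent polls random directions in an approximate tangent cone. Its known complexity bound grows with $r/\kappa^2$, where $r$ is the number of directions and $\kappa$ is a cosine guaranteed with probability $p$. When $n_b$ of the $n$ variables are bounded, that bound is $\mathcal O(nn_b\epsilon^{-2})$ evaluations, which shows no gain from randomization if every variable is bounded.

In this paper, we determine how far it can be improved. For fixed $p<1$, the best ratio $r/\kappa^2$ in the cone $\mathbb R^a\times\mathbb R^b_+$ is asymptotic to $p\,b\,(a/2+b/\mathrm e)/\ln b$ as $b\to\infty$. We then show that, for $n\ge3$ and small $\epsilon$, the optimal worst-case number of evaluations has order $nn_b\epsilon^{-2}/\ln(1+n_b)$. This holds for fixed algorithmic parameters, a quadratic forcing function, and objectives with a prescribed gradient Lipschitz constant and initial gap (but no common gradient bound). The upper bound uses sparse random directions and short steps onto nearby bounds. The lower bound covers every polling rule that learns only which points were accepted and that ensures probabilistic feasible descent for all smooth objectives. In the same setting, adding a fixed number $m$ of linear equalities to the bounds can force order $n^{m+2}\epsilon^{-2}/\ln n$ evaluations.

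## 1 Introduction

Direct-search methods minimize a function by testing points along a list of polling directions, without using derivatives [6, 11]. Under linear constraints, the directions are taken from a cone determined by the nearly active constraints [12, 13]. Evaluations usually dominate the cost, so one would like to know how many directions such a cone requires and how good they can be.

The unconstrained case is well understood. Polling $r$ directions of cosine measure $\kappa$ gives a bound of order $r\kappa^{-2}\epsilon^{-2}$ on the evaluations needed to reach criticality $\epsilon$ [19]. Dodangeh, Vicente, and Zhang [5] proved that $r/\kappa^2$ is at least a universal multiple of $n^2$ for every positive spanning set of $\mathbb R^n$. Gratton, Royer, Vicente, and Zhang [7] reduced this factor to $n$ by asking for a good direction only with a probability above a threshold $p_0$. Huang and Zhang [9] showed that this threshold is essentially necessary for convergence with uniformly distributed directions.

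The extension to linear constraints is due to Gratton, Royer, Vicente, and Zhang [8]. Their method samples a few directions in a subspace of the cone and a fixed fraction of the remaining generators. With $n_b$ bounded variables it takes $\mathcal O(nn_b\epsilon^{-2})$ evaluations [8, (7.3)]. For $n_b=n$ this equals the deterministic order $n^2\epsilon^{-2}$, which has also been obtained for a line-search method [2]. More recently, Roberts and Royer have derived complexity bounds from polling sets that represent all short feasible displacements (see the account in [20]). Lower bounds are known for derivative oracles [3] and for comparison oracles [10, 16], but they do not measure the cost of polling in a cone. We know of no earlier result that decides whether probabilistic feasible descent needs the factor $nn_b$.

We show that a factor $\ln n_b$ can be removed, and no more. We first find the optimal ratio $r/\kappa^2$ for bound constraints, including its leading constant. In particular, randomization helps even in an orthant, which contains no line. A bound on $r/\kappa^2$, like that of [5], only limits what one analysis can deliver. We therefore also construct smooth functions on which the evaluations are actually spent. This second lower bound allows the directions to depend on all past successes and failures, and it applies to general polyhedral cones. It concerns rules that ensure probabilistic feasible descent for every objective and make no other use of function values. For the most general such rules, the gradient bound of the hard function depends on the rule (Remark 6.1).

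The paper is organized as follows. Section 2 defines the class of methods. Section 3 bounds the quality of any random polling set, and Section 4 constructs sets that attain the bound. The upper and lower complexity bounds are proved in Sections 5 and 6, and Section 7 concludes. Two proofs are deferred to the appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_T$ is the projection onto a closed convex cone $T$, and $v_+$ is the positive part of $v$. The coordinate vectors are $e_i$, and $\mathrm e=\exp(1)$.

## 2 Direct search and polling rules

We minimize $f$ over a polyhedron $\mathcal F\subset\mathbb R^n$, starting from $x_0\in\mathcal F$. As in [8], criticality is measured by
$$\chi(x)=\max\{-\nabla f(x)^\top d:\ x+d\in\mathcal F,\ \|d\|\le1\}.$$
Let $\mathcal C$ be the class of functions that are bounded below on $\mathcal F$ and have a bounded, Lipschitz continuous gradient. The subclass $\mathcal C(\nu,\Delta)$ consists of those for which $\nabla f$ is $\nu$-Lipschitz and $f(x_0)-\inf_{\mathcal F}f\le\Delta$.

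The approximate tangent cone $T(x,\alpha)$ is obtained by treating as active every inequality whose boundary is within distance $\alpha$ of $x$. We write it in the full space, so it is the cone $WT(x,\alpha)$ of [8]. For a box $\{\ell\le x\le u\}$, with infinite bounds allowed, it is given by $d_i\ge0$ if $x_i-\ell_i\le\alpha$ and $d_i\le0$ if $u_i-x_i\le\alpha$. After reordering, changing signs, and deleting the coordinates fixed at zero, it has the form
$$T_{a,b}=\mathbb R^a\times\mathbb R^b_+ .$$

**Algorithm 2.1.** Choose $0<\alpha_0<\alpha_{\max}\le\infty$, $0<\theta<1<\gamma$, and $c>0$. For $k=0,1,\dots$:

1. Choose a finite list $D_k$ of nonzero vectors of norm at most one.
2. Evaluate $f$, in order, at the feasible points $x_k+\alpha_kd$, $d\in D_k$, until one satisfies $f(x_k+\alpha_kd)<f(x_k)-c\alpha_k^2/2$.
3. If such a point is found, the iteration is successful: take it as $x_{k+1}$ and set $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

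This is the method analyzed in [8, Section 6], except that directions shorter than one are allowed. We write $T_k=T(x_k,\alpha_k)$. We denote by $N_\epsilon$ the number of evaluations made in the iterations preceding the first $k$ with $\chi(x_k)\le\epsilon$.

The *outcome* $j_k$ of iteration $k$ is the number of evaluations it makes if it is successful, and zero otherwise. A *polling rule* gives $D_k$ as a measurable function of the earlier lists, the earlier outcomes, and a fresh independent random seed $U_k$. It may know $\mathcal F$, $x_0$, $\epsilon$, $\nu$, $\Delta$, and all parameters. In particular, it knows all past iterates and step sizes. The strategies of [8] are of this kind.

Following [8], let
$$\operatorname{cm}_T(D,v)=\max_{d\in D\cap T}\frac{d^\top v}{\|d\|\,\|P_T[v]\|}.$$
This quantity is $1$ by convention if $P_T[v]=0$. Otherwise, an empty maximum is $-\infty$.

**Definition 2.1** Let $p,\kappa\in(0,1)$. A random finite list $D$ is a *$(p,\kappa)$-set* for $T$ if $\mathbb P(\operatorname{cm}_T(D,v)\ge\kappa)\ge p$ for every $v$. A polling rule is *$(p,\kappa)$-admissible* if, for every $f\in\mathcal C$ and every $k$, almost surely
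$$\mathbb P\big(\operatorname{cm}_{T_k}(D_k,-\nabla f(x_k))\ge\kappa\ \big|\ D_0,\dots,D_{k-1}\big)\ge p. \tag{2.1}$$

Condition (2.1) is probabilistic feasible descent [8, Definition 5.1]. One might hope to meet it cheaply by learning the gradient from past outcomes. The next lemma, proved in Appendix A, excludes this.

**Lemma 2.1** *Run a $(p,\kappa)$-admissible rule on any $f\in\mathcal C$. Almost surely, the conditional law of $D_k$ given $U_0,\dots,U_{k-1}$ is that of a $(p,\kappa)$-set for $T_k$.*

The complexity theory of [8] requires $p>p_0$, where $p_0=\ln\theta/\ln(\theta/\gamma)$. We will use the following form of the Azuma–Hoeffding inequality [1]. If $Z_0,Z_1,\dots$ take values in $[0,1]$ and each has conditional mean at least $p>p_0$ given the past, then
$$\mathbb P\Big(\sum_{k<K}Z_k\le\tfrac12(p+p_0)K\Big)\le\exp\big(-\tfrac12(p-p_0)^2K\big). \tag{2.2}$$

## 3 Limits on probabilistic feasible descent

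A gradient may have an arbitrarily large component normal to a face of the cone. Consequently, a polling set must serve each face with directions lying in that face.

**Lemma 3.1** *Let $D$ be a $(p,\kappa)$-set for a polyhedral cone $T$, let $E$ be a face of $T$, and let $0\ne x\in E$. With probability at least $p$, some $d\in D\cap E$ satisfies $d^\top x\ge\kappa\|d\|\|x\|$.*

**Proof.** Choose $w$ such that $w^\top d=0$ on $E$ and $w^\top d<0$ on $T\setminus E$. For $t>0$ we have $P_T[x+tw]=x$. Hence, with probability at least $p$, some $d\in D\cap T$ satisfies $d^\top(x+tw)\ge\kappa\|d\|\|x\|$. These events decrease as $t\to\infty$. Since $D$ is finite, their intersection is the event in the statement. $\square$

Let $T=\mathbb R^a\times\mathcal P$, where $\mathcal P$ is a pointed polyhedral cone with $R$ extreme rays. Let $H(D)$ count the extreme rays $\varrho$ for which $D$ meets $\mathbb R^a\times(\varrho\setminus\{0\})$. These $R$ sets are disjoint. Applying Lemma 3.1 to each face $\mathbb R^a\times\varrho$, with $x\in\{0\}\times\varrho$, we see that every $(p,\kappa)$-set for $T$ satisfies
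$$H(D)\le\min\{R,|D\cap T|\},\qquad \mathbb E\,H(D)\ge pR. \tag{3.1}$$
For bound constraints, a random face also limits $\kappa$.

**Theorem 3.1** *Let $a+b\ge1$, and let $D$ be a $(p,\kappa)$-set for $T_{a,b}$ with $r=\mathbb E|D|$. Then*
$$r\ \ge\ p\,\max\Big\{b,\ \exp\big(\kappa^2(a/2+\lfloor b/\mathrm e\rfloor)\big)\Big\}.$$

**Proof.** The bound $r\ge pb$ follows from (3.1). Put $\omega=a/2+\lfloor b/\mathrm e\rfloor$. If $\omega=0$, then $b\ge1$ and we are done.

Otherwise, draw $\sigma$ uniformly from $\{-1,1\}^a$ and $S$ uniformly among the subsets of $\{1,\dots,b\}$ of size $\lfloor b/\mathrm e\rfloor$, with $\sigma,S,D$ independent. Let $E_S$ be the face on which the constrained coordinates outside $S$ vanish. It contains $x=(\sigma/\sqrt2,\mathbf 1_S)$, and $\|x\|^2=\omega$.

Fix a unit vector $d=(d',d'')\in T_{a,b}$, and let $s$ be the number of nonzero entries of $d''$. Then $\mathbb P(d\in E_S)\le\mathrm e^{-s}$ and $\mathbf 1_S^\top d''\le\sqrt s\,\|d''\|$. Using $\cosh t\le\mathrm e^{t^2/2}$, we get for $\lambda>0$
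$$\mathbb E\big[\mathbf 1_{\{d\in E_S\}}\mathrm e^{\lambda d^\top x}\big]\le\exp\Big(\frac{\lambda^2\|d'\|^2}{4}-s+\lambda\sqrt s\,\|d''\|\Big)\le\mathrm e^{\lambda^2/4}.$$
Markov's inequality with $\lambda=2\kappa\sqrt\omega$ gives
$$\mathbb P\big(d\in E_S,\ d^\top x\ge\kappa\|x\|\big)\le\mathrm e^{-\kappa^2\omega}.$$
We sum over the normalized vectors of $D\cap T_{a,b}$ and take the expectation over $D$. Lemma 3.1, applied for each $(\sigma,S)$, then yields $p\le r\,\mathrm e^{-\kappa^2\omega}$. $\square$

## 4 Randomly generating directions in low-dimensional faces

The proof above suggests that useful directions involve only about $\ln r$ constrained variables. We now add such directions to the sampling scheme of [8, Section 7]. Sparse random averages are familiar from Maurey's empirical method [15], but here they must be drawn without knowing the vector to be approximated.

**Procedure 4.1.** Given $p\in(0,1)$ and an integer $L\ge1$, let
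$$M=\Big\lceil 6\,\mathrm e^{L+2\sqrt L}\ln\frac1{1-p}\Big\rceil .$$
Let $e_1,\dots,e_b$ be the generators of $\{0\}\times\mathbb R_+^b$. Form a list from the following unit vectors.

1. Take a uniformly random subset of $\lceil pb\rceil$ generators.
2. If $a\ge1$, take $M$ independent uniform vectors on the unit sphere of $\mathbb R^a\times\{0\}$.
3. If $b\ge1$, draw $M$ independent uniform permutations $(i_1,\dots,i_b)$. For each of them, take $(e_{i_1}+\dots+e_{i_s})/\sqrt s$ for all $1\le s\le\min\{16L,b\}$.

The list has at most $\lceil pb\rceil+(16L+1)M$ elements. The analysis of the third step rests on the following estimate, proved in Appendix B. It places no restriction on the negative entries of $v$.

**Lemma 4.1** *Let $v\in\mathbb R^b$ satisfy $\max_iv_i\le\sqrt L$ and $\|v_+\|^2\ge b/\mathrm e+4L^{3/2}$. For a uniform permutation $(i_1,\dots,i_b)$,*
$$\mathbb P\Big(v_{i_1}+\dots+v_{i_s}\ge\sqrt{sL}\ \text{ for some }1\le s\le\min\{16L,b\}\Big)\ge\tfrac12\mathrm e^{-L-2\sqrt L}.$$

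**Theorem 4.1** *Procedure 4.1 produces a $(p,\kappa)$-set for $T_{a,b}$ with*
$$\kappa^2=\frac{L}{a/2+b/\mathrm e+5L^{3/2}}.$$

**Proof.** Let $v=(v',v'')$ have a nonzero projection $(v',v''_+)$. Scale $v$ so that
$$\|v'\|^2+\|v''_+\|^2=a/2+b/\mathrm e+5L^{3/2}.$$
We need a direction with $d^\top v\ge\sqrt L$. If some $v''_i\ge\sqrt L$, the first step supplies one with probability at least $p$. Suppose that there is no such entry.

If $\|v''_+\|^2\ge b/\mathrm e+4L^{3/2}$, then Lemma 4.1 applies to each permutation.

Otherwise $\|v'\|^2\ge a/2+L$. Write a direction of the second step as $d=(g/\|g\|,0)$, with $g$ standard Gaussian, and let $g_1$ be the component of $g$ along $v'$. On the event
$$g_1\ge\sqrt{2L},\qquad \|g\|^2-g_1^2\le a-1,$$
we have $d^\top v\ge\|v'\|\sqrt{2L/(2L+a)}\ge\sqrt L$. The two conditions are independent. The second has probability at least $1/2$, since the median of a chi-square variable does not exceed its mean [4]. Integrating the normal density over $[\sqrt{2L},\sqrt{2L}+1]$, we find that the event has probability at least
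$$\frac{\mathrm e^{-L-\sqrt{2L}-1/2}}{2\sqrt{2\pi}}\ge\tfrac16\mathrm e^{-L-2\sqrt L}.$$

In either case there are $M$ independent trials, each succeeding with probability at least $\mathrm e^{-L-2\sqrt L}/6$. They all fail with probability at most $1-p$. $\square$

**Corollary 4.1** *Fix $p\in(0,1)$. As $b\to\infty$, uniformly in $a\ge0$, the infimum of $\mathbb E|D|/\kappa^2$ over all $\kappa$ and all $(p,\kappa)$-sets $D$ for $T_{a,b}$ is*
$$(1+o(1))\,\frac{p\,b}{\ln b}\Big(\frac a2+\frac b{\mathrm e}\Big).$$

**Proof.** Let $b\ge3$ and $t=\mathbb E|D|/p$. By Theorem 3.1, $t\ge b$ and the ratio is at least $p(a/2+\lfloor b/\mathrm e\rfloor)\,t/\ln t$. The function $t/\ln t$ increases for $t\ge3$, which gives the lower bound.

For the upper bound, take $L=\lfloor\ln b-3\sqrt{\ln b}\rfloor$ in Theorem 4.1. Then $\mathrm e^{L+2\sqrt L}\le b\,\mathrm e^{-\sqrt{\ln b}}$, so the list has $pb+o(b)$ elements. Moreover, $L\sim\ln b$ and $L^{3/2}=o(b)$. $\square$

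In the orthant $\mathbb R^n_+$, the sampled generators of [8] give $\kappa^2=1/n$. Adding $o(n)$ directions raises this to $(\mathrm e+o(1))\ln n/n$, and the resulting ratio $r/\kappa^2$ is asymptotically optimal.

Such a gain requires randomness. Suppose that a fixed $D\subset T_{a,b}$ satisfies $\operatorname{cm}_{T_{a,b}}(D,v)\ge\kappa$ for all $v$. Since $\|P_{T_{a,b}}[v]\|^2+\|P_{T_{a,b}}[-v]\|^2\ge\|v\|^2$, the set $D\cup(-D)$ has cosine measure at least $\kappa/\sqrt2$ in $\mathbb R^{a+b}$. By [5], $|D|/\kappa^2$ is then at least a universal multiple of $(a+b)^2$.

## 5 Improved complexity for bound constraints

From now on $p\in(p_0,1)$ and $\nu,\Delta>0$ are fixed. Unless stated otherwise, constants depend only on $p,\theta,\gamma,c,\alpha_0,\nu,\Delta$.

Let $\mathcal F$ be a box in which at most $n_b$ variables have a finite bound, where $1\le n_b\le n$. Improving $\kappa$ is not sufficient by itself. The bound [8, (6.3)] has a second term, caused by gradient components that point toward nearby bounds. We remove it by also polling those bounds, a device used in [13, 14].

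**Rule 5.1.** Apply Procedure 4.1 to $T_k$ with $L=\max\{1,\lfloor\frac14\ln n_b\rfloor\}$. Then, for each bound at a distance $s\in(0,\alpha_k]$ from $x_k$, append the vector $\pm(s/\alpha_k)e_i$ that leads onto that bound.

Since $(16L+1)\mathrm e^{L+2\sqrt L}\le17\mathrm e^{4L}$, we have $|D_k|=\mathcal O(n_b)$. By Theorem 4.1, the rule is $(p,\kappa)$-admissible with
$$\kappa^{-2}=\frac{n/2+5L^{3/2}}{L}=\mathcal O\Big(\frac n{\ln(1+n_b)}\Big).$$
Let $Z_k=1$ if the directions from Procedure 4.1 have cosine measure at least $\kappa$ given $-\nabla f(x_k)$, and $Z_k=0$ otherwise. Define
$$\bar\alpha=\min\Big\{\alpha_0,\ \frac{\kappa\epsilon}{\nu+c},\ \sqrt{\frac{\epsilon}{(\nu+c)n_b}}\Big\}.$$

**Lemma 5.1** *Let $f\in\mathcal C(\nu,\Delta)$. Under Rule 5.1, iteration $k$ is successful if $\chi(x_k)>\epsilon$, $\alpha_k\le\bar\alpha$, and $Z_k=1$.*

**Proof.** Let $v=-\nabla f(x_k)$. Let $I$ be the set of indices $i$ for which $v_i\ne0$ points toward a bound at a distance $s_i\le\alpha_k$. The projection $P_{T_k}[v]$ sets these coordinates to zero and keeps the others. Hence
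$$\epsilon<\chi(x_k)\le\|P_{T_k}[v]\|+\sum_{i\in I}|v_i|s_i .$$
All poll points of Rule 5.1 are feasible. If $\|P_{T_k}[v]\|>\epsilon/2$, one of them decreases $f$ by more than $\kappa\epsilon\alpha_k/2-\nu\alpha_k^2/2$. Otherwise, some $i\in I$ has $|v_i|s_i>\epsilon/(2n_b)$, and the step onto that bound decreases $f$ by more than $\epsilon/(2n_b)-\nu\alpha_k^2/2$. Both amounts are at least $c\alpha_k^2/2$. $\square$

The remaining argument follows the counting technique of [7].

**Theorem 5.1** *There are constants $C_1,c_1>0$ such that, for every $f\in\mathcal C(\nu,\Delta)$ and $0<\epsilon\le1/\ln(1+n_b)$, Algorithm 2.1 with Rule 5.1 satisfies*
$$\mathbb P\Big(N_\epsilon\le C_1\frac{n\,n_b}{\ln(1+n_b)}\,\epsilon^{-2}\Big)\ge1-\exp(-c_1\epsilon^{-2}).$$

**Proof.** The sum of $\alpha_k^2$ over successful iterations is at most $2\Delta/c$. Summing the squared step-size updates therefore gives
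$$\sum_k\alpha_k^2\le\beta:=\frac{\alpha_0^2+2\gamma^2\Delta/c}{1-\theta^2}.$$
Let $K=\lceil2\beta\gamma^2/((p-p_0)\bar\alpha^2)\rceil$. At most $(p-p_0)K/2$ iterations have $\alpha_k>\bar\alpha/\gamma$.

Suppose that $\chi(x_k)>\epsilon$ for all $k<K$. Let $K'$ count the indices $k<K$ with $\alpha_k\le\bar\alpha/\gamma$ and $Z_k=1$. By Lemma 5.1, the quantity $\ln\min\{\alpha_k,\bar\alpha\}$ increases by $\ln\gamma$ at each of them. Its increment at any other iteration is at least $\ln\theta$, and it never exceeds its initial value. Thus $K'\ln\gamma+(K-K')\ln\theta\le0$, that is, $K'\le p_0K$. It follows that $\sum_{k<K}Z_k\le(p+p_0)K/2$.

By (2.2), this has probability at most $\exp(-(p-p_0)^2K/2)$. Outside this event, $N_\epsilon=\mathcal O(n_bK)$. Finally, $K$ is at least a constant times $\epsilon^{-2}$, and the restriction on $\epsilon$ gives
$$K=\mathcal O\big(1+\kappa^{-2}\epsilon^{-2}+n_b\epsilon^{-1}\big)=\mathcal O\big(n\epsilon^{-2}/\ln(1+n_b)\big).\qquad\square$$

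Unlike those of [8], these constants do not involve a bound on the gradient.

## 6 A lower bound on the number of evaluations

We now show that no admissible rule does better. The result holds for general cones and for any value of $\kappa$.

**Theorem 6.1** *There are constants $c_2,\epsilon_0>0$ with the following property. Let $\mathcal F=\mathbb R^a\times\mathcal P$ and $x_0=0$, where $a\ge2$ and $\mathcal P$ is a pointed polyhedral cone with $R\ge1$ extreme rays, described by homogeneous constraints. For every $0<\epsilon\le\epsilon_0$, every $\kappa$, and every $(p,\kappa)$-admissible rule, there is an $f\in\mathcal C(\nu,\Delta)$ such that*
$$\mathbb P\Big(N_\epsilon\ge c_2\,R\,\max\Big\{1,\frac a{\ln(1+R)}\Big\}\,\epsilon^{-2}\Big)\ge1-\exp(-c_2\epsilon^{-2}).$$

The proof combines two facts. By (3.1), an iteration costs order $R$ evaluations on average, and at this cost its outcome carries only about $\ln R$ bits. On the other hand, the function constructed below has order $\epsilon^{-2}$ ridges, and crossing each of them monotonically takes order $a$ bits. Counting outcomes is a standard device for comparison-based methods [18], and placing obstacles in sequence is standard in nonconvex lower bounds [3]. The construction here works in every dimension $a\ge2$, however small $\epsilon$ is.

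Let $\bar a=a-1$, and let $J\ge1$ be an integer. We use three $C^\infty$ functions on $\mathbb R$, the first two independent of $J$:

- $0\le\phi\le17$, with $\phi=17$ on $[0,4]$, $\phi=0$ outside $[-40,44]$, and $|\phi'|\le1/2$;
- $0\le\psi\le8$, with $\psi=8$ on $[2,3]$, $\psi=0$ outside $(1,4)$, and $|\psi'|\le10$;
- $\mu(t)=t$ for $t\le100J+50$, with $\mu$ constant for $t\ge100J+51$, $0\le\mu'\le1$, and $|\mu''|\le2$.

Set $\Phi(t,\zeta)=\phi(t)\cos\zeta+\psi(t)\sin^2\zeta$. For phases $\xi=(\xi_{ji})$ and $(t,y)\in\mathbb R\times\mathbb R^{\bar a}$, define
$$h_\xi(t,y)=-\mu(t)+\frac1{\bar a}\sum_{j=1}^J\sum_{i=1}^{\bar a}\Phi\big(t-100j,\ \sqrt{\bar a}\,y_i-\xi_{ji}\big).$$

**Lemma 6.1** *There is an absolute constant $G$ such that $\|\nabla h_\xi\|\le G$ and $\|\nabla^2h_\xi\|\le G$. Moreover, $h_\xi(0)=0$, $h_\xi\ge-168J$, and $\|\nabla h_\xi(t,y)\|>1/5$ whenever $t\le100J+50$.*

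**Proof.** At most one index $j$ contributes near any point. The first and second derivatives in $t$ are $\mathcal O(1)$. The derivatives $\partial_{y_i}h_\xi$ and $\partial_t\partial_{y_i}h_\xi$ are $\mathcal O(\bar a^{-1/2})$. The Hessian in $y$ is diagonal with entries $\mathcal O(1)$. This gives $G$. Clearly $h_\xi(0)=0$ and $h_\xi\ge-(100J+51)-17\ge-168J$.

Let $t\le100J+50$. If $t$ lies in none of the intervals $[100j,100j+4]$, then $\partial_th_\xi\le-1/2$. If it lies in the $j$-th one, put
$$q=\frac1{\bar a}\sum_i\sin^2(\sqrt{\bar a}\,y_i-\xi_{ji}).$$
On this interval, $\partial_\zeta\Phi=(2\psi\cos\zeta-17)\sin\zeta$ has modulus at least $|\sin\zeta|$. Hence $\|\nabla_yh_\xi\|^2\ge q$, while $\partial_th_\xi\le-1+10q$. The first inequality proves the claim if $q\ge1/20$, and the second does so otherwise. $\square$

Call a finite sequence in $\mathbb R^a$ a *descent path* for $h_\xi$ if it starts at $0$, has steps of length less than one, ends at a point with $t>100J+50$, and never increases $h_\xi$.

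**Lemma 6.2** *Let the $\xi_{ji}$ be independent and uniform on $[0,2\pi]$. Any fixed sequence is a descent path for $h_\xi$ with probability at most $\exp(-\bar aJ/3528)$.*

**Proof.** We may assume that the three conditions not involving $\xi$ hold. For each $j$, let $(t',y')$ be the first point with $t'\ge100j$, and let $(t'',y'')$ be the first point with $t''\ge100j+2$. Then $t'<100j+1$ and $t''<100j+3$, and the second point comes after the first. We have
$$h_\xi(t'',y'')-h_\xi(t',y')>-3+V_j,$$
where $V_j$ is the average of $\bar a$ independent variables in $[-42,42]$, each of mean $4$.

A descent path therefore requires $V_j<3$. By Hoeffding's inequality, this has probability at most $\exp(-2\bar a/84^2)$. The $V_j$ depend on different rows of $\xi$, so they are independent. $\square$

**Proof of Theorem 6.1.** Choose a unit vector $g$ with $g^\top z>0$ on $\mathcal P\setminus\{0\}$, and set
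$$\lambda=\frac{10G\epsilon}{\min\{c,\nu\}},\qquad J=\Big\lfloor\frac{\Delta}{840\,\epsilon\lambda}\Big\rfloor .$$
We take $\epsilon_0$ so small that $J\ge1$ and $\gamma\lambda\le\alpha_0$. Then $J$ has order $\epsilon^{-2}$. For $B>0$ and $(w,z)\in\mathbb R^a\times\mathcal P$, let
$$f_{\xi,B}(w,z)=5\epsilon\lambda\,h_\xi(w/\lambda)+B\,g^\top z .$$
By Lemma 6.1, $f_{\xi,B}\in\mathcal C(\nu,\Delta)$. Since $\chi\ge\|\nabla_wf_{\xi,B}\|$, any point with $\chi\le\epsilon$ lies in the region
$$\mathcal T=\{(w,z):\ w_1/\lambda>100J+50\}.$$

*An auxiliary run.* Consider the run in which every feasible poll point with $z\ne0$ is evaluated and rejected, and the other points are tested as usual. Its iterates have $z=0$, so $T_k=\mathcal F$ throughout.

For fixed $\xi$, seeds, and $K$, its first $K$ iterations involve finitely many points. They therefore coincide with those of the run on $f_{\xi,B}$ for all large $B$. Applying Lemma 2.1 to $B=1,2,\dots$ shows that, in the auxiliary run too, each $D_k$ is almost surely conditionally a $(p,\kappa)$-set for $\mathcal F$.

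A success in this run implies $c\alpha_k^2/2<5G\epsilon\alpha_k$, and hence
$$\alpha_k<\lambda. \tag{6.1}$$
We study the run up to the horizon $K$, with evaluation budget $N$, where
$$K=\max\Big\{J,\ \Big\lfloor\frac{\bar aJ}{7056\ln(\mathrm e(1+R))}\Big\rfloor\Big\},\qquad N=\tfrac12(p-p_0)RK .$$

*The cost of $K$ iterations.* By (6.1) and $\gamma\lambda\le\alpha_0$, the step size never exceeds $\alpha_0$ and is never truncated at $\alpha_{\max}$. If $S$ of the first $K$ iterations are successful, then $\gamma^S\theta^{K-S}\le1$, so $S\le p_0K$.

An unsuccessful iteration makes at least $H(D_k)$ evaluations, and $H(D_k)\le R$ always holds. The first $K$ iterations thus cost at least $\sum_{k<K}H(D_k)-p_0RK$ evaluations. We apply (3.1) and (2.2) to $H(D_k)/R$. For every $\xi$, the cost exceeds $N$ except with probability at most $\exp(-(p-p_0)^2J/2)$.

*The progress in $K$ iterations.* Let $\mathcal B$ be the event that the auxiliary run reaches $\mathcal T$ using at most $K$ iterations and at most $N$ evaluations. If $K=J$, this is impossible by (6.1).

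Otherwise, fix the seeds and draw $\xi$ as in Lemma 6.2. On $\mathcal B$, list the outcomes until $\mathcal T$ is reached and pad the list with zeros. The result is a $K$-tuple of nonnegative integers with sum at most $N\le RK$. The number of such tuples is at most
$$\binom{RK+K}{K}\le\big(\mathrm e(1+R)\big)^K\le\exp(\bar aJ/7056).$$
The rule sees only outcomes, so each tuple determines at most one sequence of iterates, independently of $\xi$. On $\mathcal B$, the $w$-components of that sequence, divided by $\lambda$, form a descent path by (6.1). Lemma 6.2 and a union bound give $\mathbb P(\mathcal B)\le\exp(-\bar aJ/7056)$. By Fubini's theorem, we can fix a $\xi$ for which this bound holds with respect to the seeds alone.

*Conclusion.* Choose $B$ so large that the run on $f_{\xi,B}$ agrees with the auxiliary run for $K$ iterations, except with probability at most $\mathrm e^{-J}$. Exclude this event and the two exceptional events above. If an iterate with $\chi\le\epsilon$ appears within $K$ iterations, then $N_\epsilon>N$ because $\mathcal B$ fails. If none does, then $N_\epsilon>N$ because the first $K$ iterations cost more than $N$.

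The number $N$ has the order stated in the theorem. Each of the three exceptional probabilities is exponentially small in $J$. Decreasing $\epsilon_0$ and $c_2$ if necessary completes the proof. $\square$

**Remark 6.1** The function $f_{\xi,B}$ has a bounded gradient, but in general $B$ depends on the rule and on $\epsilon$. Suppose that every polled direction $d=(d',d'')\in\mathcal F$ has either $d''=0$ or $g^\top d''\ge\tau\|d\|$, for a fixed $\tau>0$. Then $B=5G\epsilon/\tau$ makes the two runs identical, and the hard function satisfies $\|\nabla f\|\le5G\epsilon(1+1/\tau)$. For $\mathcal P=\mathbb R^b_+$ and $g=\mathbf 1/\sqrt b$, this holds with $\tau=1/\sqrt b$ for coordinate directions, for directions in $\mathbb R^a\times\{0\}$, and for Rule 5.1. For such rules and small $\epsilon$, the lower bound thus holds with $\|\nabla f\|\le1$.

### The case of bounds

**Corollary 6.1** *Let $n\ge3$, $1\le n_b\le n$, and $0<\epsilon\le\min\{\epsilon_0,1/\ln(1+n_b)\}$. Consider boxes with at most $n_b$ bounded variables, objectives in $\mathcal C(\nu,\Delta)$, and rules that are $(p,\kappa)$-admissible for some $\kappa$. The optimal worst-case number of evaluations is*
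$$\Theta\Big(\frac{n\,n_b}{\ln(1+n_b)}\,\epsilon^{-2}\Big),$$
*where the upper and lower bounds hold with the probabilities in Theorems 5.1 and 6.1.*

**Proof.** The upper bound is Theorem 5.1. For the lower bound, take $\mathcal P=\mathbb R^b_+$ with $b=\min\{n_b,\lfloor n/2\rfloor\}$. Then $R=b\ge n_b/3$ and $a=n-b\ge\max\{2,n/2\}$. $\square$

The logarithmic gain is not an artifact of the analysis in [8]. Consider the rule of [8, Proposition 7.1], used with the largest subspace and the coordinate generators. In the auxiliary run, only its $r_s$ subspace directions can be accepted, and $r_s$ depends only on $\theta$ and $\gamma$. For fixed seeds there are then at most $(r_s+1)^K$ sequences of iterates. We may therefore take $K$ of order $\bar aJ$ in the proof, so that rule does require order $nn_b\epsilon^{-2}$ evaluations.

### The case of linear equalities

Let $\mathcal F$ be a subspace of dimension $a=n-m\ge2$, and take $f(w)=5\epsilon\lambda h_\xi(w/\lambda)$ in orthonormal coordinates, with $\epsilon\le\epsilon_0$. For any polling rule and fixed seeds, the acceptance or rejection of the first $N$ evaluated points determines the iterates they produce. There are at most $2^N$ possibilities. Take $N=\lfloor\bar aJ/7056\rfloor$. Lemma 6.2 and Fubini's theorem give a $\xi$ with $\mathbb P(N_\epsilon\le N)\le\exp(-\bar aJ/7056)$. The order $(n-m)\epsilon^{-2}$ in [8] is thus optimal, even among polling rules that are not admissible.

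### Bounds and linear equalities together

Split $z\in\mathbb R_+^{(m+1)q}$ into $m+1$ blocks of length $q$, and require the blocks to have equal sums. These $m$ equalities define a cone over a product of $m+1$ simplices, which has $R=q^{m+1}$ extreme rays. Leave the remaining variables free.

For fixed $m$ and large $n$, take $q=\lfloor n/(2m+2)\rfloor$. Theorem 6.1 gives a lower bound of order
$$\frac{n^{m+2}}{\ln n}\,\epsilon^{-2},$$
with a constant that also depends on $m$. A single equality can therefore raise the cost of every admissible rule by a factor of $n$.

With $q=2$ and $m+1=\lfloor n/4\rfloor$, the lower bound has order $2^{n/4}\epsilon^{-2}$. It was noted in [8] that degenerate cones can have exponentially many generators. No admissible rule avoids paying for them in the worst case.

## 7 Conclusions

We have determined the best polling sets for probabilistic feasible descent under bound constraints, up to a factor $1+o(1)$ in $r/\kappa^2$. We have also found the optimal order of the evaluation complexity among admissible rules. The bound of [8] can be improved by the factor $\ln(1+n_b)$, and it is already optimal for linear equalities alone. The constants in Procedure 4.1 are large, and we make no claim about its numerical performance.

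Our lower bounds do not cover methods that build models from function values. Apart from the case of equalities alone, they also do not cover rules that give up condition (2.1). We leave open whether Theorem 6.1 holds for all history-dependent admissible rules when a gradient bound is fixed in advance.

## A Proof of Lemma 2.1

Let $\mathcal G\subset\mathcal C$ be the countable family of products of a polynomial with rational coefficients and a smooth, compactly supported cutoff. We use one cutoff for each integer radius, equal to one on the ball of that radius. Run the rule on $f$ and on all members of $\mathcal G$ with the same seeds.

In each run, the conditional law of $D_k$ is determined by the earlier lists and outcomes. Outside a null set of $(U_0,\dots,U_{k-1})$, inequality (2.1) holds for this law in the runs of all members of $\mathcal G$. Fix such seeds, and consider the history of the run on $f$ before iteration $k$.

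This history involves a finite set $X$ of points. It is determined by finitely many comparisons of differences $f(x_l)-f(y)$ with the positive numbers $c\alpha_l^2/2$. For small $\delta>0$, the function $(1-\delta)f$ gives the same answers, all by strict inequalities. Any function close enough to $(1-\delta)f$ on $X$ therefore produces the same history.

Let $v$ satisfy $P_{T_k}[v]\ne0$, the other case being trivial. Some polynomial equals $(1-\delta)f$ on $X$ and has gradient $-v$ at $x_k$. Approximating its coefficients, we obtain functions $f_j\in\mathcal G$ that produce the same history and satisfy $v_j:=-\nabla f_j(x_k)\to v$.

All these runs have the same cone $T_k$ and the same law of $D_k$. Under this law, each event $\{\operatorname{cm}_{T_k}(D_k,v_j)\ge\kappa\}$ has probability at least $p$. Hence, with probability at least $p$, infinitely many of them occur. Since $D_k$ is finite and $P_{T_k}$ is continuous, this implies $\operatorname{cm}_{T_k}(D_k,v)\ge\kappa$. $\square$

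## B Proof of Lemma 4.1

We use an exponential change of measure up to a stopping time, a classical technique in sequential analysis [17]. Define a law $\mathbb Q$ as follows. Draw indices one at a time, without replacement, among those with $v_i>0$, with probabilities proportional to $\mathrm e^{2v_i}$. Let $S_s$ be the sum of the first $s$ entries drawn. Stop at the first time $\tau\ge1$ at which $S_\tau\ge\sqrt{\tau L}$ or $\tau=16L$.

Before any draw $s\le\tau$, we have $S_{s-1}\le\sqrt{(s-1)L}\le4L$. The entries already drawn lie in $(0,\sqrt L]$, so their squares sum to at most $4L^{3/2}$. The squares of the remaining positive entries thus sum to at least $b/\mathrm e$, and in particular the draw is possible.

Since $\mathrm e^{2t}\ge\mathrm e^2t^2$ for $t\ge0$, the remaining weights sum to at least $\mathrm eb$. The conditional probabilities $q_i$ of this draw therefore satisfy
$$q_i\le\frac{\mathrm e^{2v_i-1}}{b}. \tag{B.1}$$
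The entropy of $q$ is at most $\ln b$, so (B.1) gives
$$\sum_iq_i(2v_i-1)\ge\sum_iq_i\ln(bq_i)\ge0 .$$
Each increment of $S_s$ thus has conditional mean at least $1/2$. We also have
$$S_\tau\le\sqrt{(\tau-1)L}+\sqrt L\le\sqrt{2\tau L}. \tag{B.2}$$
Optional stopping and Jensen's inequality now yield
$$\tfrac12\,\mathbb E_{\mathbb Q}\tau\le\mathbb E_{\mathbb Q}S_\tau\le\sqrt{2L\,\mathbb E_{\mathbb Q}\tau}.$$
Hence $\mathbb E_{\mathbb Q}\tau\le8L$ and $\mathbb Q(\tau=16L)\le1/2$. The stopped sequences with $S_\tau\ge\sqrt{\tau L}$ consequently have total $\mathbb Q$-probability at least $1/2$.

Consider one such sequence. By (B.2),
$$2S_\tau-\tau\le2\sqrt{\tau L}-\tau+2\sqrt L\le L+2\sqrt L .$$
By (B.1), its $\mathbb Q$-probability is then at most $b^{-\tau}\mathrm e^{L+2\sqrt L}$. A uniform permutation begins with this sequence with probability at least $b^{-\tau}$. No stopped sequence is a proper initial segment of another, so these events are disjoint. Summing over them proves the lemma. $\square$
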